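# Minimax Estimation of Variance Components under Known and Unknown Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-out estimators remove bias by discarding observations whose errors may be correlated, so the researcher must know which observations these are. This paper determines how accurately a quadratic form in regression coefficients can be estimated with or without that knowledge. For every design, quadratic form, and ellipsoid of coefficients, the minimax error equals, up to constants, the value of a convex program, and a quadratic estimator attains it. This holds in two settings. In the first, the error covariance lies in a convex set whose members are at most $\kappa$ times one positive definite member, normal errors are permitted, and a fourth moment condition holds. In the second, the errors have bounded fourth moments and each depends on at most $d$ others, whose identities are unknown. The constants depend only on $\kappa$ or $d$. The cost of unknown dependence varies sharply with the design. Suppose the regressors are Gaussian, number at most a fixed fraction of $n$ below one, and have a well-conditioned covariance across observations. For regression functions of bounded mean square, the cost is then at most of order $(\log n)^{3/2}$. In a two-period two-way fixed effects model whose mobility network has a spectral gap, no estimator of a bounded variance of firm effects improves on the worst-case error of the uncorrected plug-in estimator by more than a constant factor.

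---

Decompositions of wage inequality into worker and firm contributions (Abowd, Kramarz, and Margolis, 1999) are quadratic forms in the coefficients of a regression with very many regressors. Plug-in estimates of such forms are biased, and any correction rests on an assumption about the errors. Andrews, Gill, Schank, and Upward (2008) assume a common variance. Kline, Saggio, and Sølvsten (2020, henceforth KSS) allow unrestricted variances and show that unbiased estimators of all quadratic forms exist exactly when every leverage is below one. Their estimator extends to known, disjoint clusters, for which Kolesár, Min, Wang, and Zhang (2026) supply a theory of inference.

The assumed dependence can matter as much as the decision to correct. In the pooled six-year sample of KSS, the plug-in estimate of the variance of firm effects is 0.0304. Leaving out a person-year gives 0.0296, while leaving out a worker-firm match gives 0.0243. Errors may also be correlated along overlapping dimensions, or within teams and families that the data do not record. It is then unclear what should be left out, and whether some entirely different estimator would do better.

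Our main result answers these questions for every design. We associate with the design, the target, and the researcher's knowledge of the errors a number $R_*$, the value of a convex program. The solution of the program is a quadratic estimator with error of order at most $R_*$. When the coefficients range over an ellipsoid, no estimator has a worst-case error of smaller order. For an intersection of $K$ ellipsoids, the two bounds differ by a further factor $\log(2K)$. The result is finite sample and has no condition on leverages, eigenvalues, or the rank of the design. It covers convex restrictions on the error covariance, subject to a domination condition and a moment condition. It also covers an unknown dependency graph of bounded degree, subject to bounded fourth moments.

The second case is not convex, and normal error distributions do not suffice for our lower bound. We prove an exact observational equivalence instead. Add a normal signal, whose covariance matrix has small absolute row sums, to independent errors drawn from a certain fixed density. The resulting data have precisely the distribution of data with no signal, in which the errors have mean zero and are independent across unobserved clusters of size at most two. The construction uses a probability measure that Shearer (1985) introduced in his study of the Lovász local lemma.

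We then evaluate $R_*$. Take the regression function to have bounded mean square and the target to be scaled like an explained variance. If the design retains a fixed share of its information after any $s\le\sqrt n$ observations are deleted, an error of order $s^{-1/2}$ is attainable without knowing which errors are dependent. This rate cannot be improved in general. For well-conditioned Gaussian designs with residual degrees of freedom proportional to $n$, the error is at most of order $(\log n)^{3/2}/\sqrt n$, even in cases where the leave-one-out estimator is inconsistent.

Worker-firm data behave differently. With two periods, unknown pairs leave an error in the variance of firm effects that is at least proportional to a weighted average of the inverse number of movers per firm. On networks with a spectral gap, this is the order of the plug-in bias. In such data, any gain in order of magnitude from bias correction comes from knowing which errors are uncorrelated.

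These results concern orders of magnitude. The constants are not sharp, the estimator takes bounds on the signal and the errors as inputs, and we do not derive its limit distribution. All proofs are in the Appendix.

## 1 Minimax Estimation of Variance Components

The data satisfy
$$y=X\beta+\varepsilon,\qquad \mathbb E[\varepsilon]=0,\qquad \mathbb V[\varepsilon]=\Sigma,$$
where $X$ is a non-random $n\times k$ matrix with rows $x_i'$. The target is $\theta=\beta'A\beta$ for a known symmetric matrix $A$, which may be indefinite. The coefficients lie in
$$\mathcal B=\{\beta:\ \beta'Q_j\beta\le1,\ j=1,\dots,K\},$$
where the $Q_j$ are positive semi-definite and have a positive definite sum. The bound $\|X\beta\|^2\le n$ has $K=1$. The bound $\max_i|x_i'\beta|\le1$, of the kind used by KSS, has $K=n$.

For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the operator, Frobenius, and nuclear norms, and $\|\cdot\|_\infty$ is the largest absolute row sum. We write $\operatorname{sym}(Y)=(Y+Y')/2$.

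### 1.1 Two Descriptions of the Errors

Let $\mathcal P$ be the set of error distributions that the researcher regards as possible. Each description below comes with a compact convex set $\mathcal D=-\mathcal D$ of symmetric matrices of operator norm at most one. This set records the directions in which $\Sigma$ is unknown.

**Assumption 1** (Convex covariance restriction). *There are a $\kappa\ge1$ and a compact convex set $\mathcal S$ of covariance matrices such that:*

*(i) $I_n\in\mathcal S$, and $\|\Sigma\|\le\kappa$ for all $\Sigma\in\mathcal S$;*

*(ii) $\mathcal P$ contains $\mathcal N(0,\Sigma)$ for all $\Sigma\in\mathcal S$;*

*(iii) every distribution in $\mathcal P$ has mean zero, has covariance in $\mathcal S$, and obeys $\mathbb V[\varepsilon'C\varepsilon]\le4\kappa^2\|C\|_F^2$ for all symmetric $C$.*

*In this case set $\mathcal D=\{(\Sigma_1-\Sigma_2)/\kappa:\Sigma_1,\Sigma_2\in\mathcal S\}$ and $L=2\kappa$.*

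The identity in (i) is a normalization. If $\mathcal S$ contains a positive definite $\Sigma_0$ with $\Sigma\preceq\kappa\Sigma_0$ for all $\Sigma\in\mathcal S$, premultiply the model by $\Sigma_0^{-1/2}$. The variance bound in (iii) holds whenever $\varepsilon$ is a linear function of independent shocks with kurtosis at most five.

A *dependency graph* is a graph on the observations such that two disjoint sets of errors are independent whenever no edge joins them. Let $H$ be a known graph listing the pairs that may be correlated. A researcher with no information takes $H$ to be complete.

**Assumption 2** (Unknown dependence). *$\mathcal P$ consists of all distributions with mean zero such that:*

*(i) $\max_i\mathbb E[\varepsilon_i^4]\le3$;*

*(ii) the errors have some dependency graph of maximal degree at most $d$;*

*(iii) $\Sigma_{i\ell}=0$ whenever $i\ne\ell$ and $\{i,\ell\}\notin H$.*

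*Here $d\ge1$ if $H$ is complete and $d\ge2$ otherwise. In this case let $\mathcal D$ consist of the symmetric $\Delta$ that have the zeros in (iii) and satisfy $\|\Delta\|_\infty\le1$, and set $L=25d$.*

The constant in (i) fixes the units of $y$. Part (ii) permits unknown clusters of size $d+1$, as well as overlapping clusters.

### 1.2 Estimator

For a symmetric $n\times n$ matrix $C$, let $\hat\theta_C=y'Cy-\operatorname{tr}(C)$. Its error is
$$\hat\theta_C-\theta=\beta'(X'CX-A)\beta+\operatorname{tr}\big(C(\Sigma-I_n)\big)+2\beta'X'C\varepsilon+\big(\varepsilon'C\varepsilon-\operatorname{tr}(C\Sigma)\big).\tag{1}$$
The first two terms are biases and the last two have mean zero. To bound them, introduce
$$\mathcal L=\{\Lambda\succeq0:\ \operatorname{tr}(Q_j\Lambda)\le1,\ j=1,\dots,K\},$$
which contains $\beta\beta'$ for every $\beta\in\mathcal B$. Define
$$b(C)=\max_{\Lambda\in\mathcal L}\big|\operatorname{tr}\big((X'CX-A)\Lambda\big)\big|,\qquad e(C)=\max_{\Delta\in\mathcal D}\operatorname{tr}(C\Delta),\qquad v(C)=\max_{\Lambda\in\mathcal L}\|CX\Lambda^{1/2}\|_F .$$
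The proposed estimator is $\hat\theta=\hat\theta_{C_*}$, where $C_*$ solves the convex program
$$R_*=\min_{C=C'}R(C),\qquad R(C)=b(C)+e(C)+v(C)+\|C\|_F.\tag{2}$$

*Remark 1.* When $K=1$, we have $b(C)=\|Q_1^{-1/2}(X'CX-A)Q_1^{-1/2}\|$ and $v(C)=\|CXQ_1^{-1/2}\|$. Under Assumption 2, linear programming duality gives
$$e(C)=\min\Big\{\sum_ic_i:\ c_i+c_\ell\ge2|C_{i\ell}|\ \text{ whenever } i=\ell \text{ or } \{i,\ell\}\in H\Big\}.$$
Then (2) is a semi-definite program with on the order of $n^2$ variables. A leave-out estimator gives zero weight to the products $y_iy_\ell$ that are known to be contaminated. When $H$ is complete, (2) instead seeks small weights on all products.

### 1.3 Relation to Existing Approaches

Choosing a quadratic estimator by minimizing a norm goes back to Rao (1970). The KSS estimator is of the form $\hat\theta_C$ with $X'CX=A$ and a zero diagonal. Its cluster version has zero diagonal blocks, and Kolesár et al. (2026) show that the associated bias correction has minimum norm within a class of unbiased quadratic corrections. Related constructions deliver standard errors and tests with many regressors (Cattaneo, Jansson, and Newey, 2018; Anatolyev and Sølvsten, 2023), recently also under multiway clustering (arXiv:2612.28905). Chen (2026) studies what regression residuals identify about an error covariance. The estimators in this literature take the pattern of dependence as given. Our comparison is with all estimators, and the pattern may be unknown.

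For linear functionals in Gaussian models, linear estimators are nearly minimax over convex parameter sets (Donoho, 1994; see also Armstrong and Kolesár, 2018). For quadratic functionals, Donoho and Nussbaum (1990), Fan (1991), and Cai and Low (2005) treat sequence models with known noise, in which the functional and the parameter set are aligned with the same coordinates. Juditsky and Nemirovski (2020) compute quadratic estimators of general quadratic forms by convex programming and bound their risk from above. Program (2) is in that tradition. We are not aware of an earlier matching lower bound for general $X$, $A$, and $Q_1$, even when $\Sigma=I_n$.

Two ideas in our lower bound are borrowed. One is to read a pair of hard-to-distinguish priors off the dual of the estimation problem (Donoho, 1994; Polyanskiy and Wu, 2019). The other is to use normal priors on intersections of ellipsoids, at the cost of a logarithm (Nemirovski, Roos, and Terlaky, 1999; Juditsky and Nemirovski, 2018).

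### 1.4 Finite Sample Properties

**Lemma 1.** *Under Assumption 1 or 2, $\mathbb E[(\hat\theta_C-\theta)^2]^{1/2}\le L\,R(C)$ for every symmetric $C$, every $\beta\in\mathcal B$, and every distribution in $\mathcal P$.*

The dual of (2) describes what prevents $R_*$ from being small.

**Lemma 2.**

1. *$R_*$ is the maximum of $\operatorname{tr}(A\Gamma)$ over all $\Gamma\in\operatorname{conv}(\mathcal L\cup-\mathcal L)$ that admit a representation*
$$X\Gamma X'=\Delta+F+\operatorname{sym}(X\Lambda^{1/2}E')\tag{3}$$
*with $\Delta\in\mathcal D$, $\Lambda\in\mathcal L$, $F=F'$, $\|F\|_F\le1$, and $\|E\|_F\le1$.*
2. *For every $\beta\in\mathcal B$, $R_*\ge|\beta'A\beta|/\max\{1,\|X\beta\|\}$.*

Think of $\Gamma$ as a change in the second moment of $\beta$, which moves the target by $\operatorname{tr}(A\Gamma)$. Equation (3) says that the induced change in the second moment of $y$ can be attributed to the errors, apart from two terms no larger than sampling noise.

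## 2 Examples

When $X$ has full column rank, write $S_{xx}=X'X$, $P=XS_{xx}^{-1}X'$, $M=I_n-P$, and $B=XS_{xx}^{-1}AS_{xx}^{-1}X'$. The plug-in estimator is $y'By$. Let $\lambda=\|B\|$, which is $|\lambda_1|$ in the notation of KSS.

**Example 1** (Coefficient of determination). The numerator of the uncentered $R^2$ is $\theta=\|X\beta\|^2/n$. Here $A=S_{xx}/n$, $B=P/n$, and $\lambda=1/n$. With independent errors of unit variance, the plug-in bias is $k/n$. The question is whether a bias of this order can be removed when errors are correlated within groups that the researcher cannot name.

**Example 2** (Analysis of variance with serial correlation). Let $y_{gt}=\alpha_g+\varepsilon_{gt}$ for $N$ workers and $T\ge2$ periods, so that $n=NT$. The target is $\theta=N^{-1}\sum_g\alpha_g^2$. Fix $\nu>1$, and let $\mathcal S$ contain all covariance matrices that are block diagonal by worker and obey
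$$|\operatorname{Cov}(\varepsilon_{gt},\varepsilon_{gt'})|\le(1+|t-t'|)^{-\nu}.$$
Assumption 1(i) holds with $\kappa=2\sum_{j\ge1}j^{-\nu}$. Leaving out a worker is not an option, because it leaves no information on $\alpha_g$.

**Example 3** (Multiway clustering). Each observation belongs to several known clusters, and $H$ joins observations that share one. Clusters of bounded size fall under Assumption 2. Clusters of any size fall under Assumption 1 when each error is a sum of independent cluster shocks and an individual shock, all with kurtosis at most five and unknown variances in $[0,1]$. Taking $\Sigma_0$ to be the covariance at which all these variances equal one gives $\kappa=1$.

**Example 4** (Two-way fixed effects). With two periods, the wage change of mover $g=1,\dots,n$ is
$$y_g=\psi_{j(g,2)}-\psi_{j(g,1)}+\varepsilon_g,$$
where $j(g,t)$ is her employer in period $t$. Firms are the vertices and movers the edges of a connected network, and one firm effect is normalized to zero. For positive employment shares $w_j$ that sum to one, the target is
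$$\theta=\sum_jw_j\psi_j^2-\Big(\sum_jw_j\psi_j\Big)^2.$$
Differencing accommodates any serial correlation within worker. It does not address dependence between workers.

## 3 Unknown Clusters

It is easy to match a covariance matrix with small row sums by pairing observations at random. This does not establish an impossibility result, because a large sample could reveal the pairing mechanism through higher moments. The next theorem matches the entire distribution.

**Theorem 1.** *There is a symmetric density $f$ on $\mathbb R$, with a finite fourth moment and characteristic function $\varphi$, that has the following property. For any $n$, any symmetric $n\times n$ matrix $\Delta$ with $\|\Delta\|_\infty\le1/24$, and $m\in\{2,3\}$, the function*
$$\xi\mapsto\exp(-\xi'\Delta\xi/2)\prod_{i=1}^n\varphi(\xi_i)\tag{4}$$
*is the characteristic function of a mixture of distributions, under each of which:*

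1. *every coordinate has mean zero and a density bounded by $2f$;*
2. *the coordinates split into independent clusters of size at most $m$;*
3. *if $m=3$, coordinates $i\ne\ell$ are uncorrelated whenever $\Delta_{i\ell}=0$.*

To interpret the theorem, take any $\Gamma\succeq0$ with $\|X\Gamma X'\|_\infty\le1/24$. The following two mechanisms give the same distribution of $y$:

(a) $\beta$ is drawn from $\mathcal N(0,\Gamma)$, and the errors are independent draws from $f$.

(b) $\beta=0$, and an error distribution is drawn under which the errors have mean zero and are independent across clusters of size at most two.

The expected value of $\theta$ is $\operatorname{tr}(A\Gamma)$ under (a) and zero under (b).

*Remark 2.* Specification tests cannot separate these cases. A test of independent and identically distributed errors that has level $\alpha$ for every $\beta$ rejects under (b) with probability at most $\alpha$. Likewise, a test of $\beta=0$ that has level $\alpha$ under unknown pairs rejects under (a) with probability at most $\alpha$.

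## 4 Optimality

**Theorem 2.** *There is an absolute constant $c_*>0$ such that the following holds under Assumption 1 or 2, for all $n$, $k$, $X$, $A$, and $Q_1,\dots,Q_K$. Suprema are over $\beta\in\mathcal B$ and error distributions in $\mathcal P$.*

1. *The estimator defined by (2) satisfies $\sup\mathbb E[(\hat\theta-\theta)^2]^{1/2}\le LR_*$.*
2. *Every estimator $\tilde\theta$ satisfies*
$$\sup\ \mathbb P\left(|\tilde\theta-\theta|\ge\frac{c_*R_*}{\log(2K)}\right)\ge\frac14 .$$

The proof turns a solution of (3) into two priors under which the data are nearly indistinguishable and the expected targets differ. The usual argument would now require $\theta$ to concentrate under each prior, and in general it does not. We therefore subtract from $\theta$ its posterior mean in an auxiliary normal model. This posterior mean is an observable quadratic function of $y$. If the remainder has a large variance, then $\theta$ is already hard to estimate in the auxiliary model. If not, the remainder concentrates at two separated values, and an accurate estimator would distinguish the priors.

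***Consistency.*** Along any sequence of problems with $K$ and $L$ bounded, a uniformly consistent estimator of $\theta$ exists if and only if $R_*\to0$.

***Inference.*** By Markov's inequality, $\hat\theta\pm LR_*/\sqrt\alpha$ has coverage at least $1-\alpha$ in finite samples. Conversely, apply part 2 to the midpoint of any interval with this coverage. The worst-case probability that its length is at least $2c_*R_*/\log(2K)$ is no smaller than $1/4-\alpha$.

## 5 Evaluating the Bound

In Examples 1–3 we assume that $X$ has full column rank and take
$$\mathcal B=\{\beta:\|X\beta\|^2\le n\}.\tag{5}$$
The following lemma supplies a benchmark.

**Lemma 3.** *Under (5):*

1. *$R_*\ge\sqrt n\,\lambda$, and $R_*\le2\sqrt n\,\lambda$ if $\mathcal D=\{0\}$;*
2. *adding the constraint $X'CX=A$ to (2) raises its value by a factor of at most three.*

Thus $\sqrt n\,\lambda$ is the minimax rate with independent standard normal errors. We call it the oracle rate. In Example 1 it equals $n^{-1/2}$.

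### 5.1 Known Patterns of Dependence

**Example 3** (Multiway clustering, continued). Let $N_i$ consist of observation $i$ and its neighbors in $H$. Let $\hat\beta_{-N_i}$ be the least squares estimator that omits them. For a set $S$ of observations, $P_{SS}$ denotes the corresponding principal submatrix of $P$.

**Lemma 4.** *Suppose that (5) holds and that the off-diagonal entries of all matrices in $\mathcal D$ vanish outside a graph $H$ of maximal degree $d_H$. If $\max_i\|P_{N_iN_i}\|\le c<1$, then $\sum_iy_ix_i'S_{xx}^{-1}A\hat\beta_{-N_i}$ equals $\hat\theta_C$ for a matrix $C$ with*
$$R(C)\le2\Big(1+\frac{\sqrt{d_H+1}}{1-c}\Big)\sqrt n\,\lambda .$$

Leaving out known neighborhoods of bounded size is therefore rate optimal under a leverage condition. The KSS estimator is the case $d_H=0$. The leverage condition is not necessary. In Example 2 with $T=3$ and correlation confined to adjacent periods, the neighborhood of the middle period is the worker's whole history, yet $N^{-1}\sum_gy_{g1}y_{g3}$ attains the oracle rate.

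**Example 2** (Serial correlation, continued).

**Lemma 5.** *In Example 2 under (5), the ratio of $R_*$ to $T^{-\nu}+n^{-1/2}$ lies between two positive constants that depend only on $\nu$. The rate is attained by averaging, across workers, the product of the mean outcomes in the first and last $\lceil T/3\rceil$ periods.*

By comparison, the leave-one-out estimator has bias $2^{1-\nu}/T$ when adjacent errors have covariance $2^{-\nu}$ and all other covariances vanish.

### 5.2 Unknown Dependence

**Example 1** (Coefficient of determination, continued). The next result applies to general $A$. In Example 1, $n\lambda=1$.

**Theorem 3.** *Suppose that (5) and Assumption 2 hold with $H$ complete.*

1. *If $\|P_{SS}\|\le c<1$ for every set $S$ of at most $s$ observations, then*
$$R_*\le\frac{6\,n\lambda}{\sqrt{(1-c)\min\{s,\sqrt n\}}}.$$
2. *There are absolute constants $c<1$ and $c'>0$ such that, for every $s$ and infinitely many $n$, some design satisfies the condition in part 1 and has $R_*\ge c'/\sqrt s$ in Example 1.*
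3. *Fix $\delta\in(0,1)$ and $\tau\ge1$. Let $k\le(1-\delta)n$ and $X=\Psi X_0\Phi$, where $X_0$ has independent standard normal entries, $\Psi$ and $\Phi$ are non-random and invertible, and $\|\Psi\|\|\Psi^{-1}\|\le\tau$. There is a constant $c_{\delta,\tau}$ such that, with probability approaching one, the realized design satisfies*
$$R_*\le c_{\delta,\tau}(\log n)^{3/2}\sqrt n\,\lambda\quad\text{for all }A\text{ simultaneously}.$$

For $s=1$, the condition in part 1 is the leverage bound of KSS. If it holds with $s\to\infty$ and $c$ fixed, then every target with $\lambda=O(1/n)$ can be estimated consistently for bounded $d$, with no knowledge of the clusters. The leverages need not vanish.

*Remark 3.* The matrix $\Psi$ in part 3 allows regressors to be correlated across observations, and the researcher need not know it. The leave-one-out estimator can fail in these designs. Appendix A.5 gives an instance of Example 1 with $k=n/4$ and $\tau=12$ in which paired errors give that estimator a bias of at least $1/8$.

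**Example 4** (Two-way fixed effects, continued). Here we take $\mathcal B=\{\psi:\theta\le1\}$, so that $K=1$. Let $n_j$ count the movers who enter or leave firm $j$, and put
$$\bar h=\sum_j\frac{w_j(1-w_j)}{n_j}.$$
Let $\gamma$ be the smallest non-zero eigenvalue of the normalized Laplacian of the mobility network.

**Theorem 4.** *Consider Example 4 with $\mathcal B=\{\psi:\theta\le1\}$ under Assumption 2.*

1. *If $H$ is complete, then $R_*\ge\max\{\bar h/2,\ \min(1,\sqrt\lambda)\}$.*
2. *If $H$ is complete, the plug-in estimator has root mean squared error at most $66\,dR_*/\gamma$.*
3. *Let $H$ contain exactly the pairs of movers who have no firm in common. Suppose that the network has no parallel edges and no triangles, that $\max_jn_j\le\bar n$, and that $\max_jw_j\le1/(\bar n+2)$. Then $R_*\ge1/\{2\bar n(\bar n+2)\}$.*

Jochmans and Weidner (2019) relate the bias of plug-in moments to inverse degrees and to $\gamma$. Together with Theorem 2, parts 1 and 2 show that unknown pairs make an error of this order unavoidable. If $d$ is bounded and $\gamma$ is bounded away from zero, the plug-in estimator is minimax up to a constant.

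Part 3 shows that the difficulty is not confined to coworkers. On the networks it describes, and with $d\ge2$, uniformly consistent estimation is impossible for fixed $\bar n$ even if any two movers who share a firm are known to have uncorrelated errors.

## 6 Conclusion

For coefficients in an ellipsoid, one convex program gives the minimax error of a variance component up to constants. This holds under dominated convex restrictions on the error covariance and under unknown dependence of bounded degree, subject to the moment conditions of Section 1. The program agrees in rate with leave-out estimation when small known neighborhoods can be dropped. It also identifies designs in which the clusters need not be known, and shows that worker-firm networks with few movers per firm are not among them.

Several questions remain open. Our upper and lower bounds differ by a factor of order $d$, so they are not sharp for large unknown clusters. Under a bound on $\max_i|x_i'\beta|$ they differ by a further factor $\log n$. Finally, applying the estimator to administrative data would require a fast approximation to (2).

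## Appendix A Proofs

### A.1 Finite Sample Properties

*Proof of Lemma 1.* The first term of (1) is at most $b(C)$ in absolute value. The third has standard deviation at most $2\|\Sigma\|^{1/2}v(C)$.

Under Assumption 1, $\Sigma-I_n\in\kappa\mathcal D$, so the second term is bounded by $\kappa e(C)$. The fourth has standard deviation at most $2\kappa\|C\|_F$. The triangle inequality gives the claim.

Under Assumption 2, all entries of $\Sigma$ are bounded by $\sqrt3$, and each row has at most $d$ non-zero off-diagonal entries. Hence $\Sigma-I_n\in3d\,\mathcal D$ and $\|\Sigma\|\le\sqrt3(d+1)\le4d$. For the fourth term,
$$\mathbb V[\varepsilon'C\varepsilon]=2\operatorname{tr}(C\Sigma C\Sigma)+\sum_{i,\ell,j,m}C_{i\ell}C_{jm}\operatorname{cum}(\varepsilon_i,\varepsilon_\ell,\varepsilon_j,\varepsilon_m).$$
Each cumulant is bounded by $3+3\cdot3=12$. It vanishes unless $\{i,\ell,j,m\}$ is connected in the dependency graph. In that case one of $j,m$ is equal or adjacent to $i$ or $\ell$, and the other is equal or adjacent to one of the remaining three indices. So each $(i,\ell)$ contributes with at most $12(d+1)^2$ pairs $(j,m)$. Using $2|C_{i\ell}C_{jm}|\le C_{i\ell}^2+C_{jm}^2$, we obtain
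$$\mathbb V[\varepsilon'C\varepsilon]\le150(d+1)^2\|C\|_F^2\le(25d)^2\|C\|_F^2.\tag{6}$$
The triangle inequality again gives the claim. ∎

*Proof of Lemma 2.* Let $\mathcal W=\{E\Lambda^{1/2}:\|E\|_F\le1,\ \Lambda\in\mathcal L\}$. A matrix $G$ belongs to $\mathcal W$ if and only if
$$\begin{pmatrix}W&G\\G'&\Lambda\end{pmatrix}\succeq0\quad\text{for some }\Lambda\in\mathcal L\text{ and some }W\text{ with }\operatorname{tr}(W)\le1.$$
For necessity take $W=EE'$. For sufficiency, positive semi-definiteness implies $G=W^{1/2}O\Lambda^{1/2}$ for some $O$ with $\|O\|\le1$, and we take $E=W^{1/2}O$. Thus $\mathcal W$ is compact and convex, and $v(C)=\max_{G\in\mathcal W}\operatorname{tr}(CXG')$. It follows that
$$R(C)=\max_{\Gamma,\Delta,F,G}\Big\{\operatorname{tr}(A\Gamma)+\operatorname{tr}\big(C[\Delta+F+\operatorname{sym}(XG')-X\Gamma X']\big)\Big\},$$
where the maximum is over a compact convex set. The objective is affine in $C$ and in $(\Gamma,\Delta,F,G)$, so the minimax theorem allows us to minimize over $C$ first. The infimum is $\operatorname{tr}(A\Gamma)$ if (3) holds and $-\infty$ otherwise. This proves part 1.

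For part 2, let $\beta\neq0$ and $\eta=\pm1/\max\{1,\|X\beta\|\}$. Then (3) holds with $\Gamma=\eta\beta\beta'$, $\Lambda=\beta\beta'$, $E=\eta X\beta\beta'/\|\beta\|$, and $\Delta=F=0$. ∎

### A.2 Unknown Clusters

*Proof of Theorem 1.* We expand the inverse Fourier transform of (4) as a sum over multigraphs. We then realize the sum as an expectation over random disjoint sets, and split those sets into clusters.

***The density.*** Write $\operatorname{sinc}(x)=\sin(x)/x=\frac12\int_{-1}^1e^{\mathrm i\xi x}d\xi$. Differentiating under the integral and integrating by parts gives, for all $r\ge0$,
$$|\operatorname{sinc}^{(r)}(x)|\le\min\{1,2/|x|\}\le3/(1+|x|).$$
Let $g(x)=\operatorname{sinc}^6(x-1)+\operatorname{sinc}^6(x+1)$. By Leibniz's rule, $|g^{(r)}(x)|\le2\cdot6^{r+6}(1+|x|)^{-6}$. The periodic function $\sin^6(x-1)+\sin^6(x+1)$ has no zero, so $g(x)(1+|x|)^{6}$ is bounded away from zero. Hence there is a constant $c_1$ with $|g^{(r)}|\le c_1^rg$ for all $r\ge1$.

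Let $f$ be the density proportional to $g(x/c_1)$. It is symmetric and has a finite fourth moment. The functions $h_r=f^{(r)}/f$ satisfy
$$|h_r|\le1,\qquad\int h_rf=0\ \ (r\ge1),\qquad\int xh_r(x)f(x)\,dx=0\ \ (r\ge2).\tag{7}$$

***Expansion.*** Give the edge $\{i,\ell\}$ weight $\omega_{i\ell}=\Delta_{i\ell}$ and the loop at $i$ weight $\omega_{ii}=\Delta_{ii}/2$. Let $G$ be a multigraph on $\{1,\dots,n\}$ with edge multiplicities $m_e$ and degrees $a_i$, where a loop adds two to the degree. Define
$$\omega_G=\prod_e\frac{\omega_e^{m_e}}{m_e!},\qquad h_G(y)=\prod_ih_{a_i}(y_i),\qquad \pi(y)=\prod_if(y_i)\sum_G\omega_Gh_G(y).$$
The series converges uniformly, since $\sum_G|\omega_G|=\exp(\sum_e|\omega_e|)$. The Fourier transform of $f^{(r)}$ is $(-\mathrm i\xi)^r\varphi(\xi)$, so each edge or loop $\{i,\ell\}$ contributes a factor $-\xi_i\xi_\ell$. Summing over multiplicities shows that the Fourier transform of $\pi$ is (4).

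For a non-empty set $S$, let $p_S$ be the sum of $|\omega_G|$ over connected multigraphs that have vertex set $S$ and at least one edge. We claim that
$$\sum_{S\ni i}2^{|S|}p_S\le1\quad\text{for every }i.\tag{8}$$
Take a connected multigraph with $r\ge1$ edges that contains $i$. Choose a spanning tree rooted at $i$, and attach each remaining edge as a pendant edge at one of its endpoints. This exhibits the multigraph as the image of a rooted plane tree with $r$ edges under a labelling of its vertices that sends the root to $i$. There are at most $4^r$ such trees. For each tree, the sum over labellings of the product of the absolute edge weights is at most $24^{-r}$. The multigraph has at most $r+1$ vertices, so the left side of (8) is at most $\sum_{r\ge1}2^{r+1}6^{-r}=1$.

***Random disjoint sets.*** Call a collection of pairwise disjoint non-empty sets a *packing*. We construct a random packing $\mathcal F$ such that
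$$\mathbb P(\mathcal F\supseteq\mathcal F_0)=\prod_{S\in\mathcal F_0}p_S\quad\text{for every packing }\mathcal F_0.\tag{9}$$
This is the measure of Shearer (1985), and (8) is a condition of the type in Gruber and Kunz (1971); see Scott and Sokal (2005). We include the short argument.

For $U\subseteq\{1,\dots,n\}$, let $Z(U)$ be the sum of $\prod_{S\in\mathcal F_1}(-p_S)$ over packings $\mathcal F_1$ of subsets of $U$. Then $Z(\emptyset)=1$ and, for $i\in U$,
$$Z(U)=Z(U\setminus\{i\})-\sum_{S:\ i\in S\subseteq U}p_SZ(U\setminus S).$$
We show by induction on $|U|$ that $Z(U)\ge Z(U\setminus\{i\})/2>0$. The induction hypothesis gives $Z(U\setminus S)\le2^{|S|-1}Z(U\setminus\{i\})$, and (8) completes the step.

Give a packing $\mathcal F_1$ the non-negative mass $Z(U_1)\prod_{S\in\mathcal F_1}p_S$, where $U_1$ is the set it leaves uncovered. Expanding $Z(U_1)$, the total mass of packings that contain $\mathcal F_0$ is
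$$\sum_{\text{packings }\mathcal F_2\supseteq\mathcal F_0}\ \prod_{S\in\mathcal F_2}p_S\sum_{\mathcal F_0\subseteq\mathcal F_1\subseteq\mathcal F_2}(-1)^{|\mathcal F_2\setminus\mathcal F_1|}=\prod_{S\in\mathcal F_0}p_S .$$
Taking $\mathcal F_0=\emptyset$ shows that the masses sum to one, and (9) follows.

***Clusters.*** Draw $\mathcal F$. Independently for each $S\in\mathcal F$, draw one of the connected multigraphs $G$ on $S$ with probability $|\omega_G|/p_S$. Call a vertex of degree one a leaf, and partition $S$ into clusters as follows.

- If all vertices are leaves, then $G$ is a single edge $\{i,\ell\}$ with $\Delta_{i\ell}\ne0$. Let $S$ be one cluster.
- Otherwise, form as many clusters of exactly $m$ leaves as possible. Join the remaining leaves, of which there are at most $m-1$, with one vertex that is not a leaf. All other vertices are singletons.

Draw signs $\sigma_J\in\{-1,1\}$ for the clusters $J$ of $S$, uniformly subject to $\prod_J\sigma_J=\operatorname{sign}(\omega_G)$. Given all these draws, let the clusters be independent, with cluster $J$ having density
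$$\Big(1+\sigma_J\prod_{i\in J}h_{a_i}(y_i)\Big)\prod_{i\in J}f(y_i).$$
Coordinates not covered by $\mathcal F$ are independent singletons with density $f$.

By (7), these are densities and their marginals are at most $2f$. In a cluster of size two or three, each marginal equals $f$. A singleton in $S$ has $a_i\ge2$, so it also has mean zero. Two coordinates can be correlated only if they form a cluster by themselves and both are leaves. When $m=3$, this requires $\Delta_{i\ell}\neq0$. Properties 1–3 therefore hold.

It remains to compute the mixture. The product of the signs over any non-empty proper subset of the clusters of $S$ has mean zero. Averaging over signs thus turns the product of the bracketed factors into $1+\operatorname{sign}(\omega_G)h_G$. Averaging over $G$ gives $1+u_S/p_S$, where $u_S$ is the sum of $\omega_Gh_G$ over the connected multigraphs on $S$ with at least one edge. By (9),
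$$\mathbb E\prod_{S\in\mathcal F}\Big(1+\frac{u_S}{p_S}\Big)=\sum_{\text{packings }\mathcal F_0}\ \prod_{S\in\mathcal F_0}u_S=\sum_G\omega_Gh_G .$$
The last equality decomposes a multigraph into its connected components. The mixture therefore has density $\pi$. ∎

### A.3 Optimality

We first record the property of $\mathcal P$ that the lower bound uses, besides the fact that $\mathcal N(0,I_n)\in\mathcal P$.

**Lemma A.1.** *There is an absolute constant $a\in(0,1/2]$ such that the following holds under Assumption 1 or 2. For every $\Delta\in\mathcal D$ and $0<t\le a/100$, there are matrices $\Omega_+,\Omega_-$ and a random vector $u$ such that:*

*(i) $aI_n\preceq\Omega_\pm\preceq2I_n$ and $\Omega_--\Omega_+=t\Delta$;*

*(ii) $u$ has independent mean zero coordinates with $\mathbb E[u_i^4]\le1$;*

*(iii) for $z_\pm\sim\mathcal N(0,\Omega_\pm)$ independent of $u$, the laws of $u+z_+$ and $u+z_-$ are mixtures of distributions in $\mathcal P$.*

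*Proof.* Let $\mu_4$ be the fourth moment of $f$, and choose $a\le1/2$ with $8a^2(2\mu_4+12)\le3$.

Under Assumption 1, write $\Delta=(\Sigma_--\Sigma_+)/\kappa$ with $\Sigma_\pm\in\mathcal S$. Take $u=0$ and $\Omega_\pm=(1-t/\kappa)I_n+(t/\kappa)\Sigma_\pm$. These matrices belong to $\mathcal S$ and have eigenvalues in $[1-t,1+t]$.

Under Assumption 2, let $u/\sqrt a$ have independent coordinates with density $f$. Take $\Omega_+=2aI_n$ and $\Omega_-=2aI_n+t\Delta$. Apply Theorem 1 to $t\Delta/a$, with $m=2$ if $H$ is complete and $m=3$ otherwise. Let $\zeta$ follow the resulting mixture, and let $z\sim\mathcal N(0,I_n)$ be independent of it. Comparing characteristic functions shows that $\sqrt a(\zeta+\sqrt2z)$ has the law of $u+z_-$. Given the mixture component, this vector has mean zero, independent clusters of size at most $m\le d+1$, the required zero covariances, and fourth moments at most $8a^2(2\mu_4+12)\le3$. Its law therefore lies in $\mathcal P$. The vector $u+z_+$ has independent coordinates and obeys the same moment bound. ∎

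*Proof of Theorem 2.* Part 1 is Lemma 1. For part 2, suppose that $\rho>0$ and $\tilde\theta$ satisfy
$$\mathbb P(|\tilde\theta-\theta|>\rho)\le1/4\tag{10}$$
throughout $\mathcal B\times\mathcal P$. The same bound then holds for mixtures of error distributions. Put
$$t=\min\Big\{\frac a{100},\ \frac1{8\log(30K)}\Big\}.$$
We show that $tR_*\le3000\rho$. Since $t\log(2K)$ is bounded below by an absolute constant, this proves the theorem.

Take a maximizer $(\Gamma,\Delta,F,E,\Lambda)$ in Lemma 2. Write $\Gamma=\Gamma_+-\Gamma_-$ with $\Gamma_\pm\succeq0$ and $\Gamma_++\Gamma_-\in\mathcal L$. Define
$$\Lambda_\pm=t(\Lambda+\Gamma_\pm),\qquad\bar\Lambda=t(\Lambda+\Gamma_++\Gamma_-).$$

***The priors respect $\mathcal B$.*** Let $\beta$ be centered normal with any of these three covariances. Then $\beta'Q_j\beta$ is a weighted sum of $\chi^2_1$ variables whose non-negative weights total at most $2t$. By convexity, $\mathbb E\exp(\beta'Q_j\beta/(8t))\le\mathbb E\exp(\chi_1^2/4)=\sqrt2$. Therefore
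$$\mathbb P(\beta\notin\mathcal B)\le\sqrt2Ke^{-1/(8t)}\le1/20 .$$
Under each of these priors, and with errors independent of $\beta$ drawn from any mixture over $\mathcal P$, (10) yields
$$\mathbb P(|\tilde\theta-\theta|>\rho)\le3/10.\tag{11}$$

***An auxiliary model.*** Let $\beta\sim\mathcal N(0,\bar\Lambda)$ and $\varepsilon\sim\mathcal N(0,I_n)$. Then $\mathbb E[\theta\mid y]$ equals $y'Dy$ plus a constant, for some non-random symmetric $D$. Set
$$U=\theta-y'Dy=\beta'(A-X'DX)\beta-2\beta'X'D\varepsilon-\varepsilon'D\varepsilon.\tag{12}$$
In this model the three terms are uncorrelated, and the variance of $U$ is
$$\varsigma^2=\mathbb E\,\mathbb V[\theta\mid y]=2\|\bar\Lambda^{1/2}(A-X'DX)\bar\Lambda^{1/2}\|_F^2+4\|DX\bar\Lambda^{1/2}\|_F^2+2\|D\|_F^2.\tag{13}$$
We claim that
$$\varsigma\le36\rho.\tag{14}$$
Assume $\varsigma>0$. Let $\beta^\circ$ be a draw from the posterior, independent of $\beta$ given $y$, and put
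$$Y=\beta'A\beta-\beta^{\circ\prime}A\beta^\circ=(\beta+\beta^\circ)'A(\beta-\beta^\circ).$$
Then $\mathbb E[Y^2]=2\varsigma^2$. The pairs $(\beta,y)$ and $(\beta^\circ,y)$ have the same law, so (11) gives $\mathbb P(|Y|\le2\rho)\ge2/5$.

The vectors $\beta+\beta^\circ$ and $\beta-\beta^\circ$ are centered, jointly normal, and uncorrelated, hence independent. Given the first, $Y$ is centered normal with variance $V=2\varsigma^2\sum_j\pi_jg_j^2$. Here the $g_j$ are standard normal, and the $\pi_j\ge0$ sum to one. Using $\min\{1,x\}\le\sqrt x$ and the convexity of $x\mapsto x^{-1/4}$,
$$\mathbb P(|Y|\le2\rho)\le\mathbb E\min\Big\{1,\frac{2\rho}{\sqrt V}\Big\}\le\sqrt{2\rho}\ \mathbb E[V^{-1/4}]\le\Big(\frac{\sqrt2\rho}\varsigma\Big)^{1/2}\mathbb E|g_1|^{-1/2}.$$
Since $\mathbb E|g_1|^{-1/2}<2$, we obtain $\varsigma\le25\sqrt2\rho$, which proves (14).

***Two models with nearly the same data.*** In model $\pm$, draw $\beta\sim\mathcal N(0,\Lambda_\pm)$ and, independently, $\varepsilon=u+z_\pm$ as in Lemma A.1. Then $y$ is the sum of $u$ and an independent $\mathcal N(0,V_\pm)$ vector, where $V_\pm=\Omega_\pm+X\Lambda_\pm X'$. By (3),
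$$V_+-V_-=t(X\Gamma X'-\Delta)=t\big(F+\operatorname{sym}(X\Lambda^{1/2}E')\big).\tag{15}$$
Because $V_\pm\succeq aI_n+tX\Lambda X'$, we have $\|V_\pm^{-1/2}\|\le a^{-1/2}$ and $\|V_\pm^{-1/2}X\Lambda^{1/2}\|\le t^{-1/2}$. Thus
$$\eta:=\|V_-^{-1/2}(V_+-V_-)V_+^{-1/2}\|_F\le t/a+\sqrt{t/a}\le1/5 .$$
The two Kullback–Leibler divergences between $\mathcal N(0,V_+)$ and $\mathcal N(0,V_-)$ sum to $\eta^2/2$. By Pinsker's inequality, their total variation distance is at most $\eta/2\le1/10$. Adding $u$ cannot increase this distance, so the same bound holds for the two laws of $y$.

***Separation.*** Keep the matrix $D$ from the auxiliary model, and consider $U$ in the two new models. By (15), (13), and $t\Lambda\preceq\bar\Lambda$,
$$\mathbb E_+[U]-\mathbb E_-[U]=tR_*-\operatorname{tr}\big(D(V_+-V_-)\big)\ge tR_*-t\|D\|_F-t\|DX\Lambda^{1/2}\|_F\ge tR_*-2\varsigma.\tag{16}$$

Next we bound the standard deviations of the three terms in (12).

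- For symmetric $A_0$, the quantity $\operatorname{tr}(A_0\Lambda_1A_0\Lambda_2)$ is increasing in each positive semi-definite argument. Since $\Lambda_\pm\preceq\bar\Lambda$, the first term has standard deviation at most $\varsigma$.
- Since $\mathbb V[\varepsilon]\preceq3I_n$, the second has standard deviation at most $\sqrt3\varsigma$.
- The variables $u'Du$, $2u'Dz_\pm$, and $z_\pm'Dz_\pm$ have standard deviations at most $\sqrt2\|D\|_F$, $2\sqrt2\|D\|_F$, and $2\sqrt2\|D\|_F$. The third term therefore has standard deviation at most $5\varsigma$.

Hence $U$ has standard deviation at most $8\varsigma$ in both models.

The statistic $\tilde\theta-y'Dy=U+(\tilde\theta-\theta)$ is observable. By (11) and Chebyshev's inequality, in model $\pm$ it lies within $\rho+40\varsigma$ of $\mathbb E_\pm[U]$ with probability at least $1-3/10-1/25=0.66$. If these two intervals were disjoint, the total variation distance would be at least $0.32$. They must therefore intersect. By (16) and (14),
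$$tR_*\le2\rho+82\varsigma\le3000\rho.\qquad∎$$

### A.4 Known Patterns of Dependence

Under (5), $\Lambda\in\mathcal L$ means $\operatorname{tr}(X\Lambda X')\le n$. Hence $v(C)\le\sqrt n\|C\|$, and every solution of (3) satisfies
$$\|F\|_*\le\sqrt n,\qquad\|X\Lambda^{1/2}E'\|_*\le\|X\Lambda^{1/2}\|_F\|E\|_F\le\sqrt n.\tag{17}$$

*Proof of Lemma 3.* Choose $\beta$ with $\|X\beta\|^2=n$ and $|\beta'A\beta|=n\lambda$. Part 2 of Lemma 2 gives $R_*\ge\sqrt n\lambda$. If $\mathcal D=\{0\}$, then $R(B)\le2\sqrt n\lambda$.

For part 2, repeat the proof of Lemma 2 with $C$ restricted to the affine set $X'CX=A$. On that set, $\operatorname{tr}(CY)$ is bounded below for a symmetric $Y$ only if $Y=X\Gamma X'$ for some symmetric $\Gamma$, and then it equals $\operatorname{tr}(A\Gamma)$. The constrained value is therefore the maximum of $\operatorname{tr}(A\Gamma)$ subject to (3) alone. By (17), $\|X\Gamma X'\|_*\le n+2\sqrt n\le3n$. The spectral decomposition of $X\Gamma X'$ then shows that $\Gamma/3\in\operatorname{conv}(\mathcal L\cup-\mathcal L)$. Dividing (3) by three and applying Lemma 2 completes the proof. ∎

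*Proof of Lemma 4.* Let $b_i$ be the $i$-th column of $B$. Let $z_i$ equal $M_{N_iN_i}^{-1}(b_i)_{N_i}$ on $N_i$ and zero elsewhere, so that $\|z_i\|\le\lambda/(1-c)$. The vector $b_i-Mz_i$ vanishes on $N_i$. Outside $N_i$ it agrees with $b_i+Pz_i$, which is in the column space of $X$. It also satisfies $X'(b_i-Mz_i)=AS_{xx}^{-1}x_i$. These three properties characterize the least squares weights, so $(b_i-Mz_i)'y=x_i'S_{xx}^{-1}A\hat\beta_{-N_i}$.

The estimator is thus $\hat\theta_C$ with $C=\operatorname{sym}(B-MZ)$ and $Z=(z_1,\dots,z_n)$. This matrix has $b(C)=e(C)=0$. Each row of $Z$ has at most $d_H+1$ non-zero entries, so the Cauchy–Schwarz inequality gives $\|Z\|\le\sqrt{d_H+1}\max_i\|z_i\|$. The claim follows from $R(C)\le2\sqrt n\|C\|$. ∎

*Proof of Lemma 5.* Here $A=Q_1=I_N/N$ and $\lambda=1/n$. Both $(1-T^{-\nu})I_n$ and $(1-T^{-\nu})I_n+T^{-\nu}XX'$ belong to $\mathcal S$. So $\Gamma=T^{-\nu}I_N/\kappa$ satisfies (3) with $F=0$ and $E=0$. Lemmas 2 and 3 give $R_*\ge\max\{T^{-\nu}/\kappa,\ n^{-1/2}\}$.

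The stated estimator has $X'CX=A$ and $\|C\|=1/(2N\lceil T/3\rceil)\le3/(2n)$. It uses only pairs of distinct periods with $1+|t-t'|\ge T/3$. Hence $R(C)\le2(T/3)^{-\nu}+3n^{-1/2}$. ∎

### A.5 Unknown Dependence

*Proof of Theorem 3.* Take a maximizer in Lemma 2. Since $\operatorname{tr}(A\Gamma)=\operatorname{tr}(BX\Gamma X')$, (3) and (17) give
$$R_*\le\lambda\big(\|\Delta\|_*+2\sqrt n\big).\tag{18}$$
Multiplying (3) by $M$ gives $M\Delta=-M(F+\operatorname{sym}(X\Lambda^{1/2}E'))$. We take nuclear norms, and also take the inner product with $M\Delta$, whose operator norm is at most one. This yields
$$\|M\Delta\|_*\le2\sqrt n,\qquad\|M\Delta\|_F^2\le\|M\Delta\|_F+\sqrt n.\tag{19}$$
The second inequality implies $\|M\Delta\|_F\le2n^{1/4}$.

***Part 1.*** Let $x$ be a column of $\Delta$, and let $x_S$ retain its $s$ largest entries in absolute value. Since $\|x\|_1\le1$, we have $\|x-x_S\|\le s^{-1/2}$. By hypothesis, $\|Mx_S\|\ge\sqrt{1-c}\,\|x_S\|$. Thus $\|x\|\le(\|Mx\|+2s^{-1/2})/\sqrt{1-c}$. Combining the columns,
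$$\|\Delta\|_*\le\sqrt n\|\Delta\|_F\le\frac{2n^{3/4}+2n/\sqrt s}{\sqrt{1-c}}.$$
Now apply (18).

***Part 2.*** By Kashin (1977), there is an absolute $c_0>0$ such that, for every even $q$, some subspace of $\mathbb R^q$ of dimension $q/2$ satisfies $\|x\|_1\ge c_0\sqrt q\|x\|$ for all its elements. Take $q=2\lceil2s/c_0^2\rceil$. For such an $x$ and $|S|\le s$, we have $\|x_S\|_1\le\sqrt s\|x\|\le(c_0/2)\sqrt q\|x\|$. Hence $\|x-x_S\|\ge(c_0/2)\|x\|$.

Let $n$ be a multiple of $q$, and let the column space of $X$ be the direct sum of $n/q$ copies of this subspace. Then $\|P_{SS}\|\le1-c_0^2/4$. Each row of $P$ has at most $q$ non-zero entries and Euclidean norm at most one, so $P/\sqrt q\in\mathcal D$. Lemma 2 with $\Gamma=S_{xx}^{-1}/\sqrt q$ gives $R_*\ge1/(2\sqrt q)$.

***Part 3.*** Write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values and $\|\cdot\|_{(r)}$ for the sum of the $r$ largest, which is a norm. Let $p=n-k$. We use three facts about standard normal matrices (Davidson and Szarek, 2001):

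- a $p\times n$ matrix has operator norm at most $3\sqrt n$ with probability at least $1-e^{-n/2}$;
- a $p\times r$ matrix with $r\le p$ has $\mathbb E[\sigma_r]\ge\sqrt p-\sqrt r$;
- a function that is $l$-Lipschitz in the Frobenius norm falls $x$ or more below its mean with probability at most $e^{-x^2/(2l^2)}$.

The column space of $X_0$ is uniformly distributed, as is the kernel of a standard normal $p\times n$ matrix $W$. We may therefore take the two to be equal. Scale $\Psi$ so that the singular values of $\Psi^{-1}$ lie in $[1/\tau,1]$. Then $W\Psi^{-1}X=0$, so $W\Psi^{-1}=W\Psi^{-1}M$. On the event $\|W\|\le3\sqrt n$, (19) gives
$$\|W\Psi^{-1}\Delta\|_*\le6n.\tag{20}$$

Fix $r\le p/4$ and a non-random $n\times n$ matrix $\Delta_0$. Let $O$ hold $r$ leading left singular vectors of $\Psi^{-1}\Delta_0$. Multiplying on the right by the corresponding right singular vectors shows that
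$$\|W\Psi^{-1}\Delta_0\|_{(r)}\ge\tau^{-1}\sigma_r(\Delta_0)\|WO\|_* .$$
The matrix $WO$ is standard normal. Its nuclear norm has mean at least $r\sqrt p/2$ and is $\sqrt r$-Lipschitz. With probability at least $1-e^{-rp/32}$, therefore,
$$\|W\Psi^{-1}\Delta_0\|_{(r)}\ge\frac{r\sqrt p}{4\tau}\,\sigma_r(\Delta_0).\tag{21}$$

We extend (21) by Maurey's sampling argument (Pisier, 1981). Each $\Delta\in\mathcal D$ is a convex combination of the $2n^2+1$ matrices that are zero or have a single non-zero entry $\pm n$. An average of $q$ independent draws from this combination has expected squared Frobenius distance at most $n^2/q$ from $\Delta$. So $\Delta$ is within $n/\sqrt q$ of one of at most $(2n^2+1)^q$ fixed matrices.

For each $r\le p/4$, take $q=q_r=\lfloor rp/(64\log(2n^2+1))\rfloor$, which is positive for large $n$. By a union bound, (21) holds for all $r$ and all the corresponding fixed matrices, except with probability at most $\sum_{r\ge1}e^{-rp/64}\to0$. Work on this event and on $\|W\|\le3\sqrt n$. Neither event depends on $A$.

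Put $\eta_r=n\sqrt{r/q_r}$, which is $O(\sqrt{n\log n})$ uniformly in $r$. For the maximizer $\Delta$, choose one of the fixed matrices $\Delta_0$ with $\sqrt r\|\Delta-\Delta_0\|_F\le\eta_r$. Weyl's inequality gives $r\sigma_{2r}(\Delta)\le r\sigma_r(\Delta_0)+\eta_r$. By (20), $\|W\Psi^{-1}\Delta_0\|_{(r)}\le6n+3\sqrt n\,\eta_r$. Together with (21),
$$r\sigma_{2r}(\Delta)\le\eta_r+\frac{4\tau}{\sqrt p}\big(6n+3\sqrt n\,\eta_r\big)\le c_2\sqrt{n\log n}\qquad(1\le r\le p/4),$$
where $c_2$ depends only on $\delta$ and $\tau$. With $r_0=\lfloor p/4\rfloor$,
$$\|\Delta\|_*\le1+2\sum_{r=1}^{r_0}\sigma_{2r}(\Delta)+n\sigma_{2r_0}(\Delta)=O\big(\sqrt n(\log n)^{3/2}\big).$$
The claim follows from (18). ∎

*Proof of the claim in Remark 3.* Let $n$ be a multiple of four, and pair each observation $i$ with a partner $i^*$. Let $\Pi_+$ project on the vectors that are constant within pairs, and put $\Pi_-=I_n-\Pi_+$. Take $\Psi=\Pi_++\Pi_-/12$, $\Phi=I_k$, and $k=n/4$.

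In orthonormal coordinates, $\Pi_+X_0$ and $\Pi_-X_0$ are standard normal matrices of size $2k\times k$. Their extreme singular values are $(\sqrt2\pm1)\sqrt k\,(1+o_p(1))$. Since $(\sqrt2+1)/(\sqrt2-1)<6$, we have $\|\Pi_-P\|\le1/2$ with probability approaching one. On this event,
$$\sum_iP_{ii^*}=\operatorname{tr}\big(P(\Pi_+-\Pi_-)\big)=k-2\|\Pi_-P\|_F^2\ge k/2 .$$
In Example 1, the KSS estimator has off-diagonal weights $C_{i\ell}=P_{i\ell}(M_{ii}^{-1}+M_{\ell\ell}^{-1})/(2n)$. Let the errors be standard normal and independent across pairs, with $\varepsilon_{i^*}=\operatorname{sign}(P_{ii^*})\varepsilon_i$. The bias is then $\sum_i|C_{ii^*}|\ge k/(2n)=1/8$. ∎

*Proof of Theorem 4.* Both $X\psi$ and $\theta$ are unchanged when a constant is added to all firm effects. We may therefore compute $X\Gamma X'$ and $\operatorname{tr}(A\Gamma)$ with $X$ equal to the full signed incidence matrix of the network and $A=Q_1=\operatorname{diag}(w)-ww'$. Let $D=\operatorname{diag}(n_j)$.

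***Part 1.*** Take $\Gamma=D^{-1}/2$. A mover has two firms, and firm $j$ has $n_j$ movers, so $\|X\Gamma X'\|_\infty\le1$. Also $\operatorname{tr}(A\Gamma)=\bar h/2\le1$. Part 1 of Lemma 2 gives $R_*\ge\bar h/2$. Next choose $\psi$ with $\theta=1$ and $\|X\psi\|^2=1/\lambda$. Part 2 of Lemma 2 gives $R_*\ge\min(1,\sqrt\lambda)$.

***Part 2.*** The matrix $D^{-1/2}(D^{-1/2}X'XD^{-1/2})^\dagger D^{-1/2}$ is a generalized inverse of $X'X$, and it is at most $D^{-1}/\gamma$. Since $A$ annihilates constants,
$$\lambda\le\|B\|_F\le\operatorname{tr}(B)\le\operatorname{tr}(AD^{-1})/\gamma=\bar h/\gamma\le1/\gamma .$$
We also have $\|BX\psi\|^2\le\lambda\theta\le\lambda$. By $\|\Sigma\|\le4d$ and (6), the root mean squared error of $y'By$ is at most
$$4d\operatorname{tr}(B)+25d\|B\|_F+4\sqrt{d\lambda}\le29d\,\bar h/\gamma+4d\sqrt\lambda .$$
Because $\gamma\le2$ and $\lambda\le1/\gamma$, we have $\sqrt\lambda\le(2/\gamma)\min(1,\sqrt\lambda)$. By part 1, the error is at most $(58+8)dR_*/\gamma$.

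***Part 3.*** Let $\Gamma_0$ be the identity plus one half of the adjacency matrix. Take two distinct movers who share firm $j$, and let $j_1$ and $j_2$ be their other firms. These firms are distinct and not adjacent. Up to sign, the corresponding entry of $X\Gamma_0X'$ is
$$(\Gamma_0)_{jj}-(\Gamma_0)_{jj_1}-(\Gamma_0)_{jj_2}+(\Gamma_0)_{j_1j_2}=1-\tfrac12-\tfrac12+0=0 .$$
Moreover, $\|\Gamma_0\|\le\|\Gamma_0\|_\infty\le1+\bar n/2$ and $\|X\Gamma_0X'\|_\infty\le2(1+\bar n/2)\bar n$. Hence $\Gamma=\Gamma_0/\{\bar n(\bar n+2)\}$ satisfies $X\Gamma X'\in\mathcal D$. The positive and negative parts of $\Gamma$ sum to at most the identity, and $\operatorname{tr}(A)\le1$, so $\Gamma\in\operatorname{conv}(\mathcal L\cup-\mathcal L)$. Finally,
$$\operatorname{tr}(A\Gamma_0)=1-w'\Gamma_0w\ge1-(1+\bar n/2)\max_jw_j\ge1/2 .$$
Lemma 2 gives the claim. ∎
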